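\documentclass[10pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[section]{algorithm}
\usepackage{algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Cy}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}
\title{The Exact Convergence Exponent of Quantity Adjustment\\
in Separable Gross Substitutes Production Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast production settles when, in each round, the current supply is sold at market clearing prices and every producer then takes a small step towards a most profitable plan. Consider a Fisher market with separable concave weak gross substitutes utilities and compact convex production sets over which the supply of each item varies by a bounded factor. The process reaches an $\epsilon$-equilibrium in $\epsilon^{-3/2-o(1)}$ rounds, times a factor polylogarithmic in the ratio of the total budget to the smallest one. The exponent $3/2$ is optimal: on markets of size polynomial in $1/\epsilon$, no rule for mixing the plans proposed so far does better.

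More generally, for concave utilities with relative risk aversion at most $R<4$ along rays, bounded variation of supply and clearing prices of bounded elasticity, the optimal exponent is $\pi/(2\arccos(\sqrt R/2))$. The bound fails in the Arrow-Debreu model. For every small step $\gamma$ there is an economy with logarithmic utilities and $O(\log^3(1/\gamma))$ items in which the process can cycle forever with error $1/\mathrm{polylog}(1/\gamma)$.
\end{abstract}

\section{Introduction}
Economies with convex production have competitive equilibria \cite{AD54}, but the existence proof does not say how producers arrive at their plans. The classical answer goes back to Marshall \cite{Ma90}. Whatever has been produced is sold at prices that clear the market, and producers shift gradually towards what is most profitable at those prices.

The algorithmic literature has mostly followed other routes, such as the ellipsoid method \cite{CMV05} and proportional response \cite{CCT25,JP}. Ascending auctions are known for separable utilities that satisfy W.G.S.\ (weak gross substitutes) \cite{GKV04} and for producers with one linear constraint \cite{KMV07}. Shin and Kapoor \cite{SK13} allow many constraints, and their algorithm takes Marshall's form. An auction, in which prices may rise and fall, alternates with small moves of each producer towards the optimum of his linear program. Their step is at most $\epsilon^3$ divided by the total money, and they measure progress by total profit. They remark that convergence depends on the behavior of the marginal utilities, and they state that the method extends to convex production sets and to the Arrow-Debreu model.

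We study the process that underlies their algorithm: the market is cleared in every round and no step is rolled back. Total revenue is then constant and cannot measure progress. For homogeneous utilities the clearing prices are the gradient of a concave potential \cite{E61}. The process is then the Frank-Wolfe method, which takes $O(1/\epsilon)$ rounds if the potential is smooth \cite{Ja13}. For other utilities, income effects in general rule out a potential, and the process is an instance of Hammond's generalized fictitious play \cite{Ham84}.

Hough \cite{Hou26} proved that this method converges for monotone $C^1$ operators and vanishing steps. Monotonicity alone gives no uniform polynomial rate \cite{DP14,ALW26}. Harks \cite{Har26} obtains rates on a fixed polytope under a coercivity condition. For general convex sets, \cite{HD} reports two further results. One is a gap bound of order $(\log\log t/\log t)^{1/3}$ for monotone Lipschitz operators, due to Harks. The other is a tight power law for strongly monotone Lipschitz operators, with an exponent that depends on the condition number. These results give no polynomial bound for the markets of \cite{SK13}. Clearing prices need not be strongly monotone in the supply, and nearly linear utilities make the condition number arbitrarily large.

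In this paper we prove a polynomial bound and show that its exponent is exact. The exponent depends only on a bound $R<4$ on the elasticity of marginal utility. Let
\[
\alpha_R=\frac2\pi\arccos\frac{\sqrt R}{2}.
\]
Suppose that supplies vary by a bounded factor and that clearing prices have bounded elasticity with respect to supply. Then $\epsilon^{-1/\alpha_R-o(1)}$ rounds suffice, whatever the numbers of items, consumers and production constraints (Theorem \ref{thm:upper}). For separable utilities we bound the elasticity of prices in terms of the budgets, so it need not be assumed (Theorem \ref{thm:sep}). Separable W.G.S.\ is the case $R=1$ and has exponent $3/2$. The cases $R=2$ and $R=3$ have exponents $2$ and $3$. The exponent diverges at $R=4$, the constant in the law of demand of Mitjuschin and Polterovich \cite{MP78}.

The matching lower bound uses markets of size polynomial in $1/\epsilon$ (Theorem \ref{thm:lower}). It covers every choice of steps, and also methods of Dantzig-Wolfe type \cite{FC05} that re-solve the market over all plans proposed so far. Finally, when incomes depend on prices, the process with step $\gamma$ can cycle with an error that is only inverse polylogarithmic in $1/\gamma$ (Theorem \ref{thm:ad}).

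The upper bound rests on the observation that one consumer's failure to have a potential is carried by two scalars, her marginal utility of money and her surplus. We prove the inequalities of Afriat \cite{Af67} with a margin that is quadratic in these two scalars. Averaging them around a suitable random cycle of rounds eliminates the scalars. What remains involves only prices and quantities, so it can be summed over consumers. Checking such an average in the frequency domain is the multiplier method of Zames and Falb \cite{ZF68}, and our weights are those of discrete fractional integration \cite{Lu86}.

Section \ref{sec:model} gives the model and Section \ref{sec:alg} the algorithm. Section \ref{sec:inv} proves the inequalities that hold along every run. Section \ref{sec:analysis} derives the convergence rate and the two lower bounds.

\section{Production Model}\label{sec:model}
There are $m$ items, $n$ consumers and finitely many producers.

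\paragraph{Consumers}
Consumer $i$ has a budget $B_i>0$. Let $B=\sum_iB_i$ and $B_{\min}=\min_iB_i$. Her utility $U_i:\R^m_+\to\R\cup\{-\infty\}$ is concave, is finite on $\R^m_{++}$, and has no maximizer. We say that $U_i$ has {\em curvature at most $R$} if, whenever $U_i(x)$ is finite, $U_i(\theta x)$ is finite and differentiable in $\theta>0$ and
\[
\theta^R\,\tfrac{d}{d\theta}U_i(\theta x)\quad\text{is non-decreasing in }\theta .
\]
For smooth utilities this reads $-x^T\nabla^2U_i\,x\le R\,x^T\nabla U_i$, a bound on relative risk aversion along rays.

Let $x$ be an optimal bundle for consumer $i$ at prices $p\in\R^m_{++}$. By Lagrangian duality there is a multiplier $\lambda_i$ with
\begin{equation}\label{eq:kkt}
U_i(x')\le U_i(x)+\lambda_i\ip{p}{x'-x}\qquad\forall x'\ge0 .
\end{equation}
Since $U_i$ has no maximizer, $\lambda_i>0$ and $\ip px=B_i$. Taking $x'=\theta x$ shows that $\lambda_iB_i=\frac d{d\theta}U_i(\theta x)|_{\theta=1}$.

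We call the market {\em $R$-separable} if $U_i(x)=\sum_ju_{ij}(x_j)$, where each $u_{ij}$ is concave and non-decreasing, has a derivative $v_{ij}$ on $(0,\infty)$, and $x^Rv_{ij}(x)$ is non-decreasing. Values at $0$ are limits. We also require that every consumer wants some item and every item is wanted by some consumer. Such utilities have curvature at most $R$. The condition for $R=1$ is exactly W.G.S.\ \cite[Lemma 2.1]{SK13}.

\paragraph{Producers}
Producer $f$ has a compact convex set of plans $Z_f\subset\R^m$, in which negative coordinates are inputs. The set of possible supplies $Z$ is $\sum_fZ_f$ translated by a fixed stock of raw items. As in \cite{SK13}, every item is always available in a positive amount, that is, $Z\subset\R^m_{++}$. The {\em width} is
\[
\rho=\max\{y_j/z_j:\ y,z\in Z,\ 1\le j\le m\}.
\]

\paragraph{Clearing prices}
Prices $p\in\R^m_{++}$ {\em clear} the supply $z$ if there are optimal bundles at $p$ that sum to $z$. Then $\ip pz=B$. The market has {\em sensitivity} $L\ge1$ if every $z\in Z$ has clearing prices $p(z)$ such that
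\[
\|\log p(z)-\log p(z')\|_\infty\le L\,\|\log z-\log z'\|_\infty\qquad\forall z,z'\in Z .
\]
In an $R$-separable market every positive supply has clearing prices, by the existence theorem \cite{AD54} with endowments $(B_i/B)z$. For $R<4$, Lemma \ref{lem:sens} shows that they are unique and bounds $L$.

\paragraph{$\epsilon$-equilibrium in the Production Model}
The {\em gap} of $z\in Z$ is
\[
G(z)=\frac1B\max_{y\in Z}\ip{p(z)}{y-z}\in[0,\rho].
\]
We call $z$ an {\em $\epsilon$-equilibrium} if $G(z)\le\epsilon$. All items are then sold and all consumers hold optimal bundles. The profit forgone by all producers together is at most an $\epsilon$ fraction of the value of the supply.

\section{Adjustment Algorithm for the Production Model}\label{sec:alg}
\subsection{Notations and Preliminaries}
Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ may depend on $R$ and on the exponents under discussion, but not on the market.

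For $0<\alpha<1$, let $H_\alpha(k)$ be the coefficient of $u^k$ in $(1-u)^{-\alpha}$. Thus $H_\alpha(0)=1$ and $H_\alpha(k+1)/H_\alpha(k)=(k+\alpha)/(k+1)$. These are the moments of the $\mathrm{Beta}(\alpha,1-\alpha)$ distribution. For $k\ge1$,
\begin{equation}\label{eq:H}
H_\alpha(k)=\Theta(k^{\alpha-1}),\qquad H_\alpha(k)-H_\alpha(k+1)=\Theta(k^{\alpha-2}).
\end{equation}
For finite complex sequences $a,b$, put $Q_\alpha(a,b)=\sum_{k\le t}H_\alpha(t-k)\,a_k\bar b_t$.

\begin{lemma}\label{lem:sector}
The number $Q_\alpha(a,a)$ lies in the closed sector $|\arg|\le\pi\alpha/2$. For real $a,b$ and $R>0$,
\[
Q_\alpha(a,b)\le\frac{\sqrt R}{2\cos(\pi\alpha/2)}\Big(Q_\alpha(a,a)+\frac1RQ_\alpha(b,b)\Big).
\]
\end{lemma}
\begin{proof}
Let $\hat a(\omega)=\sum_ka_ke^{\ii k\omega}$ and $\mu(\omega)=(1-e^{\ii\omega})^{-\alpha}$. Then
$Q_\alpha(a,b)=\frac1{2\pi}\int_{-\pi}^{\pi}\mu\,\hat a\,\overline{\hat b}\,d\omega$.
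To see this, expand $(1-re^{\ii\omega})^{-\alpha}$ for $r<1$ and let $r\to1$, using the integrable majorant $2|\mu|$. Since $\re(1-e^{\ii\omega})\ge0$, we have $|\arg\mu|\le\pi\alpha/2$. This gives the first claim. The second follows from $|\mu|\le\re\mu/\cos(\pi\alpha/2)$ and $|\hat a||\hat b|\le\frac{\sqrt R}2(|\hat a|^2+|\hat b|^2/R)$.
\end{proof}

\paragraph{A random cycle}
Fix $\alpha$ and an integer $N\ge2$, and write $H=H_\alpha$. Draw $u$ from $\mathrm{Beta}(\alpha,1-\alpha)$, and delete each of the times $1,\dots,N-1$ independently with probability $u$. Walk forward from $0$ to $N$ through the surviving times, and then back to $0$ through all times. For $s<r$, let $K(s,r)$ be the probability that the walk jumps from $s$ to $r$. One jump covers the interval $[k,t+1]$ exactly when $k+1,\dots,t$ are all deleted. Hence
\begin{equation}\label{eq:K}
\sum_{s\le k,\ r>t}K(s,r)=\E u^{t-k}=H(t-k)\qquad(0\le k\le t<N).
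\end{equation}
The expected sum of a function $\Phi(s,r)$ around the cycle is
\[
\Cy[\Phi]=\sum_{0\le s<r\le N}K(s,r)\Phi(s,r)+\sum_{t=0}^{N-1}\Phi(t+1,t).
\]

\begin{lemma}\label{lem:cycle}
Let $f_0,\dots,f_N$ and $h_0,\dots,h_N$ be real, with increments $a_t=f_{t+1}-f_t$ and $b_t=h_{t+1}-h_t$. Then
\[
\Cy[f_r-f_s]=0,\qquad \Cy[f_s(h_r-h_s)]=-Q_\alpha(a,b),\qquad \Cy[\tfrac12(f_r-f_s)^2]=Q_\alpha(a,a).
\]
\end{lemma}
\begin{proof}
The first sum telescopes on every cycle. In the second, by \eqref{eq:K}, the coefficient of $b_t$ is
\[
\sum_{s\le t<r}K(s,r)(f_s-f_{t+1})=-\sum_{s\le t<r}K(s,r)\sum_{k=s}^ta_k=-\sum_{k\le t}H(t-k)a_k .
\]
The third follows because $\frac12(f_r-f_s)^2=\frac12(f_r^2-f_s^2)-f_s(f_r-f_s)$.
\end{proof}

\subsection{Algorithm Overview}
From now on, $z_t$, $y_t$ and $p_t$ denote vectors in round $t$, and $G_t=G(z_t)$.

\begin{algorithm}[!h]
\caption{quantity\_adjustment($\gamma$)}\label{alg:main}
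\begin{algorithmic}[1]
\STATE start from any feasible plans, with supply $z_0\in Z$
\FOR{$t=0,1,2,\dots$}
\STATE clear the market: $p_t:=p(z_t)$
\STATE each producer picks a most profitable plan at $p_t$; let $y_t\in Z$ be the resulting supply
\STATE each producer moves a fraction $\gamma$ of the way to that plan: $z_{t+1}:=(1-\gamma)z_t+\gamma y_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

We count rounds. Ties may be broken arbitrarily. The upper bound uses only that $y_t\in Z$ and
\begin{equation}\label{eq:tol}
\ip{p_t}{y_t}\ge\max_{y\in Z}\ip{p_t}y-2\rho\gamma B .
\end{equation}
This still holds if the producers respond to a common price vector that is within a factor $e^{\pm\gamma}$ of $p_t$. So the clearing prices need only be found approximately.

\section{Invariances}\label{sec:inv}
We treat prices, consumers and producers in turn.

\subsection{Prices}
\begin{lemma}\label{lem:sens}
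An $R$-separable market with $R<4$ has unique clearing prices and sensitivity $L=O(B/B_{\min})$. If $R\le1$, one can take $L=3+2\log_{4/3}(B/B_{\min})$.
\end{lemma}
\begin{proof}
Let $(p,x,\lambda)$ and $(p',x',\lambda')$ be clearing prices, bundles and multipliers for positive supplies $z,z'$ with $\|\log z-\log z'\|_\infty\le\zeta$, where $0<\zeta\le1$. It suffices to show that $\|\log p-\log p'\|_\infty\le L\zeta$. Larger distances follow by subdividing the segment from $\log z$ to $\log z'$, and uniqueness follows by letting $\zeta\to0$.

Put $\ell_i=\log(\lambda'_i/\lambda_i)$ and $d_j=\log(p_j/p'_j)$. Optimality means that $v_{ij}(x_{ij})\le\lambda_ip_j$, with equality if $x_{ij}>0$. For each $j$, some consumer $i$ has $x_{ij}>0$ and $x'_{ij}\le e^\zeta x_{ij}$. For her, $\lambda'_ip'_j\ge v_{ij}(e^\zeta x_{ij})\ge e^{-R\zeta}\lambda_ip_j$. Therefore
\begin{equation}\label{eq:dj}
d_j\le R\zeta+\max_i\ell_i .
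\end{equation}

{\em The case $R\le1$.} Let $q_{ij}=p_jx_{ij}$ and $q'_{ij}=p'_jx'_{ij}$. Then $\lambda_iq_{ij}=x_{ij}v_{ij}(x_{ij})$, read as $0$ at $x_{ij}=0$, and this is non-decreasing in $x_{ij}$. If $\ell_i>d_j$, then $x'_{ij}\le x_{ij}$, so $q'_{ij}\le e^{-\ell_i}q_{ij}$. If $\ell_i<d_j$, both inequalities are reversed.

For $h\ge0$, let $I=\{i:\ell_i>h\}$ and $J=\{j:d_j>h\}$. The numbers $e^hq'_{ij}-q_{ij}$ are non-positive on $I\times J^c$ and non-negative on $I^c\times J$. Their sum over the rows in $I$ is therefore at most their sum over the columns in $J$. With $M(h)=\sum_{j\in J}p_jz_j$, this gives
\begin{align*}
(e^h-1)\sum_{i\in I}B_i&\le\sum_{j\in J}p_jz_j\big(e^{h-d_j+\zeta}-1\big)\\
&\le(e^\zeta-1)\big(M(h)-M(h+2\zeta)\big)-(1-e^{-\zeta})M(h+2\zeta).
\end{align*}
The left side is non-negative, so $M(h+2\zeta)\le M(h)/(1+e^{-\zeta})\le\frac34M(h)$. For $h\ge\zeta$, the same inequality gives $\sum_{i\in I}B_i\le M(h)$. Take $k=1+\lfloor\log_{4/3}(B/B_{\min})\rfloor$ and $h=2k\zeta$. Then $M(h)<B_{\min}$, so $I$ is empty. By \eqref{eq:dj}, $d_j\le(2k+1)\zeta$. Exchanging $z$ and $z'$ gives the same bound for $-d_j$.

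{\em The case $R<4$.} We use the computation behind \cite{MP78}. Fix a consumer and drop her index from bundles and marginal utilities. Let $\Delta=x'-x$ and $x(\tau)=x+\tau\Delta$. Put
\[
g(\tau)=\sum_jx_j(\tau)v_j(x_j(\tau)),\qquad f(\tau)=\sum_j\Delta_jv_j(x_j(\tau)).
\]
These functions are continuous on $[0,1]$ and locally Lipschitz on $(0,1)$, and $g>0$. Almost everywhere, $w:=f-\dot g=-\sum_jx_jv_j'\Delta_j$. Since $-x_jv_j'\le Rv_j$, Cauchy-Schwarz gives $w^2\le-Rg\dot f$. Hence
\[
-\frac d{d\tau}\frac fg\ \ge\ \frac{w^2/R+w\dot g+\dot g^2}{g^2}\ \ge\ \Big(1-\frac R4\Big)\Big(\frac{\dot g}g\Big)^2 .
\]
Optimality gives $g(0)=\lambda_iB_i$, $g(1)=\lambda_i'B_i$, $\lambda_i\ip p\Delta\ge f(0)$ and $\lambda_i'\ip{p'}\Delta\le f(1)$. Integrating, we obtain $\ip{p-p'}\Delta\ge(1-R/4)B_i\ell_i^2$. Let $\ell=\max_i|\ell_i|$. Sum over consumers and use \eqref{eq:dj} in both directions:
\[
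(1-R/4)B_{\min}\ell^2\le\ip{p-p'}{z'-z}\le4B\zeta\max_j|d_j|\le4B\zeta(R\zeta+\ell).
\]
Thus $\ell=O(\zeta B/B_{\min})$, and \eqref{eq:dj} completes the proof.
\end{proof}

\subsection{Consumers}
The next two lemmas do not need separability. Call a sequence of price vectors {\em $\sigma$-close} if $\|\log p_s-\log p_r\|_\infty\le\sigma$ for all $s,r$.

\begin{lemma}\label{lem:afriat}
For every $R>0$ and $\eta\in(0,1)$ there is $\sigma\in(0,1]$ with the following property. Let a consumer $i$ of curvature at most $R$ buy optimal bundles $x_0,\dots,x_N$ at $\sigma$-close prices $p_0,\dots,p_N$. Then there are numbers $\nu_t>0$ and $\psi_t$ such that, for all $s$ and $r$,
\begin{equation}\label{eq:afriat}
\frac{\ip{p_s}{x_r-x_s}}{B_i}\ \ge\ \log\frac{\nu_s}{\nu_r}+\nu_s(\psi_r-\psi_s)+\frac{1-\eta}2\Big((\nu_r-\nu_s)^2+\frac{(\psi_r-\psi_s)^2}R\Big).
\end{equation}
\end{lemma}
\begin{proof}
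Write $U=U_i$, and let $g_t$ be $B_i$ times the multiplier at $p_t$. Scale $U$ so that $g_0=1$. Put $\nu_t=1/g_t$ and $\psi_t=U(x_t)-g_t$. Let $c$ denote the left side of \eqref{eq:afriat}, and let $W(\theta)=\int_1^\theta\tau^{-R}d\tau$. For every $\theta>0$, the curvature bound and \eqref{eq:kkt} give
\begin{equation}\label{eq:ray}
U(x_r)+g_rW(\theta)\ \le\ U(\theta x_r)\ \le\ U(x_s)+g_s\big(\theta(1+c)-1\big).
\end{equation}

We first show that $g$ and $\psi$ vary little. As $\ip{p_r}{x_r}=B_i$, we have $c\le e^\sigma-1\le2\sigma$. Taking $\theta=1$ with $s$ and $r$ exchanged gives $U(x_s)-U(x_r)\le2\sigma g_r$. So \eqref{eq:ray} implies
\[
g_r\big(W(\theta)-2\sigma\big)\le g_s\big(\theta(1+2\sigma)-1\big).
\]
For small $\sigma$, the choice $\theta=1+\sqrt\sigma$ yields $g_r/g_s\le1+O(\sqrt\sigma)$. This holds for all pairs. Hence $g_t=1+O(\sqrt\sigma)$ for all $t$, and $\psi_r-\psi_s=O(\sqrt\sigma)$.

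Now rewrite \eqref{eq:ray} as
\[
1+c\ge\frac{\psi_r-\psi_s+g_r(1+W(\theta))}{\theta g_s},
\]
and take $\theta=1+h$ with $h=-(\psi_r-\psi_s)/(Rg_r)$. Since $1+W(\theta)=\theta-Rh^2/2+O(|h|^3)$, we get
\[
c\ \ge\ \frac{g_r}{g_s}-1+\nu_s(\psi_r-\psi_s)+\big(1-O(\sqrt\sigma)\big)\frac{(\psi_r-\psi_s)^2}{2R}.
\]
Finally,
$g_r/g_s-1=\nu_s/\nu_r-1\ge\log(\nu_s/\nu_r)+(1-O(\sqrt\sigma))(\nu_r-\nu_s)^2/2$.
All implied constants depend only on $R$, so a small enough $\sigma$ works.
\end{proof}

\begin{lemma}\label{lem:demand}
Let $0<R<4$ and $0<\alpha<\alpha_R$. There is $\sigma=\sigma(R,\alpha)\in(0,1]$ with the following property. If all utilities have curvature at most $R$, and $\sigma$-close prices $p_0,\dots,p_N$ clear the supplies $z_0,\dots,z_N$, then
\[
\Cy\big[\ip{p_s}{z_r-z_s}\big]\ge0 .
\]
\end{lemma}
\begin{proof}
As $\alpha<\alpha_R$, the number $\eta=1-\sqrt R/(2\cos(\pi\alpha/2))$ lies in $(0,1)$. Take $\sigma$ from Lemma \ref{lem:afriat}. Fix a consumer $i$, and let $a$ and $b$ be the increments of her sequences $\nu$ and $\psi$. Apply $\Cy$, whose weights are non-negative, to \eqref{eq:afriat}. By Lemmas \ref{lem:cycle} and \ref{lem:sector},
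\[
\frac1{B_i}\,\Cy\big[\ip{p_s}{x_r-x_s}\big]\ \ge\ -Q_\alpha(a,b)+(1-\eta)\Big(Q_\alpha(a,a)+\frac1RQ_\alpha(b,b)\Big)\ \ge\ 0 .
\]
Multiply by $B_i$ and sum over $i$.
\end{proof}

\subsection{Producers}
Let $\Lambda=L\rho$. On the segment from $z_t$ to $y_t$, parametrized by $[0,1]$, the logarithm of each coordinate has derivative at most $\rho$ in absolute value. Therefore
\begin{equation}\label{eq:move}
\|\log p_{t+1}-\log p_t\|_\infty\le\Lambda\gamma .
\end{equation}

\begin{lemma}\label{lem:window}
Let $R,\alpha,\sigma$ and the utilities be as in Lemma \ref{lem:demand}, and suppose that $\Lambda\gamma N\le\sigma$. Then for every round $k$ of Algorithm \ref{alg:main},
\[
\sum_{s=1}^{N-1}H(N-s)\,G_{k+s}\ \le\ G_k\sum_{t=1}^{N-1}(1-\gamma)^tH(t)+4\Lambda^2\gamma N .
\]
\end{lemma}
\begin{proof}
We may take $k=0$. Let $\Phi(s,r)=\ip{p_s}{z_r-z_s}/B$. By \eqref{eq:move} and Lemma \ref{lem:demand}, $\Cy[\Phi]\ge0$. We bound the two parts of the cycle from above.

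For $s<r$ we have $z_r-z_s=(1-(1-\gamma)^{r-s})(y-z_s)$ for some $y\in Z$. So
\[
\Phi(s,r)\le\gamma G_s\sum_{t=s}^{r-1}(1-\gamma)^{t-s}.
\]
By \eqref{eq:K}, for $t\ge s$ the sum $\sum_{r>t}K(s,r)$ equals $H(t)$ if $s=0$, and $H(t-s)-H(t-s+1)$ if $s\ge1$. For $s\ge1$ we bound $(1-\gamma)^{t-s}$ by $1$ and telescope. This gives
\[
\sum_{s<r}K(s,r)\Phi(s,r)\le\gamma G_0\sum_{t=0}^{N-1}(1-\gamma)^tH(t)+\gamma\sum_{s=1}^{N-1}G_s\big(1-H(N-s)\big).
\]

In one round, each price changes by a fraction at most $2\Lambda\gamma$, and each supply by a fraction at most $\rho\gamma$. With \eqref{eq:tol} we obtain
\[
\Phi(t+1,t)=-\Phi(t,t+1)-\tfrac1B\ip{p_{t+1}-p_t}{z_{t+1}-z_t}\le-\gamma G_t+4\Lambda^2\gamma^2 .
\]
Insert both bounds in $\Cy[\Phi]\ge0$ and divide by $\gamma$.
\end{proof}

\section{Analysis of the algorithm}\label{sec:analysis}
\subsection{Convergence}
\begin{theorem}\label{thm:upper}
Let $0<R<4$ and $0<\alpha<\alpha_R$. There are constants $c,C>0$, depending only on $R$ and $\alpha$, such that the following holds. Consider a Fisher production market with curvature at most $R$, width $\rho$ and sensitivity $L$. For $\epsilon\in(0,1)$, put
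\[
\Lambda=L\rho,\qquad\gamma_0=c\,\epsilon^{1/\alpha}\Lambda^{-1-2/\alpha},\qquad T=C\gamma^{-1}\log(2\rho/\epsilon).
\]
If $\gamma\le\gamma_0$, then every run of Algorithm \ref{alg:main} reaches an $\epsilon$-equilibrium within $T$ rounds. If $\gamma\le\epsilon\gamma_0$, then moreover $G_t\le5\epsilon$ for all $t\ge T$.
\end{theorem}
\begin{proof}
Let $S=\sum_{t=1}^{N-1}H(t)$ and $D=\sum_{t=1}^{N-1}(1-(1-\gamma)^t)H(t)\le S$. If $\gamma N\le1$, then $1-(1-\gamma)^t\ge\gamma t/2$ for $t<N$. So \eqref{eq:H} gives $S=O(N^\alpha)$ and $D=\Omega(\gamma N^{1+\alpha})$. We can therefore choose $N=\Theta((\Lambda^2/\epsilon)^{1/\alpha})$, with $N\ge2$, so that $4\Lambda^2\gamma N\le D\epsilon/2$ whenever $\gamma N\le1$. Then choose $c$ so that $\Lambda\gamma_0N\le\sigma$.

The weights on the left side of Lemma \ref{lem:window} sum to $S$. Hence for every round $k$ there is a round $k'$ with $k<k'<k+N$ and
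\[
G_{k'}-\epsilon/2\le(1-D/S)(G_k-\epsilon/2).
\]
Starting from $t_0=0$, we obtain rounds $t_0<t_1<\cdots$, spaced less than $N$ apart, with $G_{t_l}\le\epsilon/2+(1-D/S)^l\rho$. Since $D/S=\Omega(\gamma N)$, we have $G_{t_l}\le\epsilon$ for all $l\ge l_0$, where $l_0=O(\log(2\rho/\epsilon)/(\gamma N))$. Also $t_{l_0}\le l_0N\le T$ for a suitable $C$.

Now let $\gamma\le\epsilon\gamma_0$ and $t\ge T$. Then $t_l\le t<t_l+N$ for some $l\ge l_0$. By \eqref{eq:move}, $p_t\le e^\epsilon p_{t_l}$. As $1+G_t=\max_{y\in Z}\ip{p_t}y/B$, it follows that $1+G_t\le e^\epsilon(1+\epsilon)\le1+5\epsilon$.
\end{proof}

\begin{theorem}\label{thm:sep}
Fix $\delta>0$. Consider a Fisher production market of width $\rho$ with separable W.G.S.\ utilities, that is, a $1$-separable market. With a suitable step, Algorithm \ref{alg:main} reaches an $\epsilon$-equilibrium within
\[
O\Big(\big(\rho\log(2B/B_{\min})\big)^{4+\delta}\,\epsilon^{-3/2-\delta}\Big)
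\]
rounds. In an $R$-separable market with $R<4$, $(\rho B/B_{\min})^{O(1)}\cdot O(\epsilon^{-1/\alpha_R-\delta})$ rounds suffice.
\end{theorem}
\begin{proof}
Combine Lemma \ref{lem:sens} with Theorem \ref{thm:upper}, taking $\gamma=\gamma_0$ and $\alpha$ close to $\alpha_R$. Note that $\alpha_1=2/3$.
\end{proof}

\paragraph{Supplies that may vanish}
Suppose only that $Z\subset\R^m_+$ and that each item can be supplied. Let $\bar z$ be the average of $m$ points of $Z$ that maximize the $m$ coordinates. If each producer reserves a share $\epsilon\le1/2$ for his part of $\bar z$, the supply set becomes $(1-\epsilon)Z+\epsilon\bar z$, which has width at most $m/\epsilon$. An $\epsilon$-equilibrium for this set has gap at most $(1+\epsilon)/(1-\epsilon)-1\le4\epsilon$ for $Z$. For separable W.G.S.\ utilities, the number of rounds is then polynomial in $m$, $1/\epsilon$ and $\log(2B/B_{\min})$.

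\subsection{Optimality of the exponent}
A {\em mixing procedure} starts from a given $z_0$. In round $t$ it receives a maximizer $y_t$ of $\ip{p(z_t)}\cdot$ over $Z$. It then picks any $z_{t+1}\in\conv\{z_0,y_0,\dots,y_t\}$, possibly with full knowledge of the market. Algorithm \ref{alg:main} with exact responses is one example. As is usual in lower bounds for first-order methods, we build an instance that releases at most one new vertex per round.

\begin{theorem}\label{thm:lower}
Let $0<R<4$ and $\alpha>\alpha_R$. For all large $T$ there are an $R$-separable market and a starting point $z_0$ such that every mixing procedure has $G(z_t)>T^{-\alpha}$ for all $t<T$. The market has $T^8$ consumers with equal budgets, $2T^8$ items, and one producer whose set is a polytope with at most $T+1$ vertices. It has width at most $2$ and sensitivity $7$.
\end{theorem}
\begin{proof}
We may assume that $\alpha<1$.

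{\em Consumers.} Each consumer has budget $1$ and two items that only she wants. Her utility is $x_1+W(x_2)$, where $W(x)=\int_1^x\tau^{-R}d\tau$. A supply $x$ of her items is cleared by
\[
P(x)=\frac{(1,\ x_2^{-R})}{x_1+x_2^{1-R}} .
\]
This map has sensitivity $R+\max(1,|1-R|)\le7$. As $x\to(0,1)$, the matrix $-DP(x)$ tends to $J=\left(\begin{smallmatrix}1&1-R\\1&1\end{smallmatrix}\right)$. Let $q=\sqrt{R-R^2/4}$ and $w=(1,\ R/2-1-\ii q)$. Then $w^*Jw=2q^2+\ii Rq$, whose argument is $\arcsin(\sqrt R/2)=\frac\pi2(1-\alpha_R)$.

Fix $\beta$ with $1-\alpha<\beta<1-\alpha_R$. By continuity there are a point $x^\circ\in\R^2_{++}$, a number $0<\kappa\le\frac13\min_jx^\circ_j$, and a closed disc $\mathcal D$ inside the open sector $\{\pi\beta/2<\arg<\pi/2\}$, such that
\[
-w^*DP(x^\circ+x)\,w\in\mathcal D\qquad\text{whenever }\|x\|_\infty\le\kappa .
\]
Extend $x\mapsto P(x^\circ+x)$ from this square to a bounded $C^1$ map $\tilde P$ on $\R^2$ with bounded derivative.

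{\em Random plans.} Let $\phi=\frac\pi2(1-\beta)$. Let $\xi_0,\dots,\xi_T$ be jointly circularly symmetric complex Gaussians with
\[
\E|\xi_k|^2=2\cos\phi,\qquad\E\,\xi_k\bar\xi_s=e^{\ii\phi}H_\beta(s-k)\quad(s>k).
\]
They exist because the associated Hermitian form is $2\re(e^{\ii\phi}Q_\beta(a,a))$, which is non-negative by Lemma \ref{lem:sector}. Put $\delta=1/\log T$ and $X_k=\sqrt2\,\delta\re(w\xi_k)\in\R^2$. The event $\mathcal A$ that $\|X_k\|_\infty\le\kappa$ for all $k$ fails with probability $\exp(-\Omega(\log^2T))$.

For a probability vector $a=(a_0,\dots,a_T)$, let $X_a=\sum_ka_kX_k$ and $F_s(a)=\E\ip{\tilde P(X_a)}{X_s}$. Gaussian integration by parts (Stein's identity) gives $F_s(a)=-\E\ip{J_aX_a}{X_s}$, where $J_a=-\E D\tilde P(X_a)$. Thus
\[
F_s(a)=-\delta^2\sum_ka_k\re\big(\mu_a\,\E\xi_k\bar\xi_s\big),\qquad\mu_a=w^*J_aw .
\]
As $\mathcal D$ is convex, $\mu_a$ lies within $o(1)$ of $\mathcal D$, uniformly in $a$. So $\re\mu_a>0$ and $b_a:=-\re(\mu_ae^{\ii\phi})=\Omega(1)$. In particular,
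\begin{equation}\label{eq:now}
\sum_sa_sF_s(a)=-\delta^2\re\mu_a\cdot\E\Big|\sum_ka_k\xi_k\Big|^2\le0 .
\end{equation}
Suppose that $a$ is supported on $\{0,\dots,t\}$ with $t<T$. For $s>t$ we have $F_s(a)=\delta^2b_a\sum_ka_kH_\beta(s-k)$. By \eqref{eq:H},
\begin{equation}\label{eq:future}
F_{t+1}(a)=\Omega(\delta^2T^{\beta-1}),\qquad F_s(a)-F_{s+1}(a)=\Omega(\delta^2T^{\beta-2})\quad(t<s<T).
\end{equation}

{\em A finite market.} Conditioning on $\mathcal A$ changes each $F_s(a)$ by $o(T^{-3})$, by Cauchy-Schwarz. Draw $n=T^8$ independent copies $(X^i_k)_{k\le T}$ from the conditional law. On $\mathcal A$, the function $\ip{\tilde P(X_a)}{X_s}$ is bounded and $O(1)$-Lipschitz in $a$ for the $\ell_1$ norm. Apply Hoeffding's inequality on a $T^{-3}$-net of the simplex, which has $\exp(O(T\log T))$ points. Each deviation of size $T^{-3}$ has probability $\exp(-\Omega(T^2))$. So there is an outcome in which
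\[
\frac1n\sum_{i=1}^n\ip{P(x^\circ+X^i_a)}{X^i_s}=F_s(a)+O(T^{-3})\qquad\text{for all $a$ and $s$.}
\]
Let the plan $Y_s$ supply $x^\circ+X^i_s$ of the items of consumer $i$. Let $Z=\conv\{Y_0,\dots,Y_T\}$ and $z_0=Y_0$. The choice of $\kappa$ makes the width at most $2$.

For $z=\sum_ka_kY_k$, the revenue $\ip{p(z)}{Y_s}/n$ equals $F_s(a)+O(T^{-3})$ plus a term independent of $s$. Let $z\in\conv\{Y_0,\dots,Y_t\}$ with $t<T$. By \eqref{eq:future}, $Y_{t+1}$ earns strictly more than every later plan. So every maximizer lies in $\conv\{Y_0,\dots,Y_{t+1}\}$. By induction, every mixing procedure has $z_t\in\conv\{Y_0,\dots,Y_t\}$. Then \eqref{eq:now} and \eqref{eq:future} give
\[
G(z_t)\ge\tfrac1n\ip{p(z_t)}{Y_{t+1}-z_t}=\Omega(T^{\beta-1}/\log^2T),
\]
which exceeds $T^{-\alpha}$ for large $T$.
\end{proof}

In these markets $\Lambda\le14$ and $\log(B/B_{\min})=O(\log T)$. Taking $\epsilon=T^{-\alpha}$ shows that the exponent $1/\alpha_R$ of Theorem \ref{thm:upper} and the exponent $3/2$ of Theorem \ref{thm:sep} cannot be lowered.

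\subsection{The Arrow-Debreu model}
Now let each consumer's income be the value of her endowment plus her share of the value of the current production plan. Algorithm \ref{alg:main} is unchanged. The gap is still the forgone profit divided by the value of the supply. The example below runs on many time scales at once, as does the construction of Daskalakis and Pan \cite{DP14} for matrix games.

\begin{theorem}\label{thm:ad}
For every sufficiently small $\gamma>0$ there is an Arrow-Debreu economy in which Algorithm \ref{alg:main} has a periodic run, with unique best responses, such that $G_t=\Omega(\log^{-19}(1/\gamma))$ for all $t$. The economy has $O(\log^3(1/\gamma))$ items and consumers, logarithmic utilities, and width at most $2$. It has one producer, whose set is a polytope of non-negative plans with at most $1/\gamma$ vertices.
\end{theorem}
\begin{proof}
For a large absolute constant $C_0$, put
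\[
d=\lceil C_0\log^2(1/\gamma)\rceil,\qquad\eta=d^{-1/2},\qquad\delta=\eta/d^3,\qquad M=\lfloor\log_2(\eta/\gamma)\rfloor .
\]

{\em Consumers.} There are $4M$ chains of $d$ items each, and one extra item $0$. In each chain, the $l$-th consumer owns one unit of the $l$-th item and wants only the next item. The last consumer of the chain wants only item $0$. One more consumer owns the producer and the single unit of item $0$. Her utility is the sum of the logarithms of the first items of the chains.

Normalize her income to $4M$. If a chain has supply $x\in\R^d$, its clearing conditions are $p_1x_1=1$ and $p_{l+1}x_{l+1}=p_l$. So its prices are $P_l(x)=1/(x_1\cdots x_l)$. The price of item $0$ is the sum of the last prices of the chains, and one checks that her income is then indeed $4M$. On $[1,1+4\delta]^d$, the matrix $-DP$ agrees up to $O(d\delta)$ in each entry with the lower triangular all-ones matrix $J$.

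{\em Plans.} For $1\le k\le M$, let $\omega_k=2\pi/2^k$ and $\chi_k=\max(\omega_k,\eta)$. The vector $w$ with $(Jw)_l=e^{\ii l\chi_k}$ satisfies $\|w\|_\infty\le2$ and $w^*Jw=d-(d-1)e^{\ii\chi_k}$, which has modulus at least $1$. Scale it to a vector $w_k$ for which $\mu_k=w_k^*Jw_k$ has modulus $1$. Let $A_k=\gamma/(e^{\ii\omega_k}-1+\gamma)$.

We have $\arg(e^{\ii\chi}-1)=(\pi+\chi)/2$ for $0<\chi\le\pi$. Also $1/(d\chi_k)\le\eta$ and $\gamma/\omega_k\le\eta$. Hence both $-\mu_k$ and $1/A_k$ have argument $(\pi+\omega_k)/2+O(\eta)$, and
\begin{equation}\label{eq:phase}
-\mu_kA_k=|A_k|(1+O(\eta)),\qquad|A_k|=\Theta(\gamma2^k).
\end{equation}
Index the chains by pairs $(k,q)$ with $q\in\{0,1,2,3\}$, and let $x^\circ=(1+2\delta)\mathbf 1$. For $t\in\mathbb Z$, define supplies $y_t$ and $z_t$ on the chain $(k,q)$ by
\[
y_t=x^\circ+\delta\re(\ii^qw_ke^{\ii\omega_kt}),\qquad z_t=x^\circ+\delta\re(\ii^qw_kA_ke^{\ii\omega_kt}).
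\]
Both have period $2^M$. Let $Z=\conv\{y_t\}$. All supplies lie in $[1,1+4\delta]$, so the producer's plans, which are the supplies minus the endowments, are non-negative. By the choice of $A_k$, $z_{t+1}=(1-\gamma)z_t+\gamma y_t$. Consequently
\begin{equation}\label{eq:past}
z_t=\sum_{h\ge1}\gamma(1-\gamma)^{h-1}y_{t-h}\in Z .
\end{equation}

{\em Best responses.} On each chain, write $P(x^\circ+x)=P(x^\circ)-Jx+O(d^2\delta\|x\|_\infty)$. In $\ip{p(z_t)}{y_t-y_{t+h}}$, the terms with $P(x^\circ)$ cancel in the sum over $q$. For the linear terms, use $\sum_q\ip{J\re(\ii^qa)}{\re(\ii^qb)}=2\re(b^*Ja)$. With \eqref{eq:phase} and $d^3\delta=\eta$, we get
\[
\ip{p(z_t)}{y_t-y_{t+h}}=2\delta^2\sum_{k=1}^M|A_k|\Big(1-\cos\omega_kh+O\big(\eta\,|1-e^{\ii\omega_kh}|\big)\Big).
\]
Let $1\le|h|\le2^{M-1}$. For the index $k$ with $2^{k-2}<|h|\le2^{k-1}$, we have $|A_k|(1-\cos\omega_kh)=\Omega(\gamma|h|)$. The error terms in the sum total $O(\eta M\gamma|h|)$. The implied constants are absolute, and $\eta M=O(C_0^{-1/2})$. So for large $C_0$,
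\[
\ip{p(z_t)}{y_t-y_{t+h}}=\Omega(\delta^2\gamma|h|)>0 .
\]
Thus $y_t$ is the unique best response to $p(z_t)$, and $(z_t)$ is a run of the algorithm.

By \eqref{eq:past}, the forgone profit $\ip{p(z_t)}{y_t-z_t}$ is $\Omega(\delta^2(\gamma2^M)^2)=\Omega(d^{-8})$. The value of the supply is at most $4M(d+1)$. Hence $G_t=\Omega(d^{-9}/M)=\Omega(\log^{-19}(1/\gamma))$.
\end{proof}

\section{Conclusion}
In Fisher markets with separable W.G.S.\ utilities and bounded width, small steps towards the most profitable plans reach an $\epsilon$-equilibrium at a polynomial rate with exponent $3/2$ in $1/\epsilon$. No mixing procedure has a better exponent on large markets. In the Arrow-Debreu model, a step that is inverse polynomial in $1/\epsilon$ and in the numbers of items and consumers does not guarantee an $\epsilon$-equilibrium.

We have not optimized the dependence on the width. Both lower bounds use production sets with many vertices, and they do not cover procedures that show producers prices other than clearing prices. We leave open whether the exponent $3/2$ holds for all non-separable gross substitutes utilities with normal goods.

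\end{document}
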